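# The Exact Limit of Semidefinite Lifting for Low-Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

Cory-Wright and Pauphilet recently proposed Shor relaxations for low-rank problems that, unlike their predecessors, apply without a regularizer. These relaxations are implied by the first level of a Lasserre hierarchy. We ask what this hierarchy converges to on matrix completion problems. First, we give an exact formula for its limit, valid for every rank, sampling pattern, and data matrix. The limit need not be the optimal value. For instance, under a rank-$k$ constraint, every level returns zero whenever there are $k$ rows of which each column misses at least two. We then show that a Frobenius penalty of weight $1/\gamma$ restores convergence, and that on such instances $\Theta(\sqrt\gamma)$ levels are necessary and sufficient to certify half of the optimal value. Finally, when the entries of an $n\times n$ matrix are observed independently with probability $p$, we show that the hierarchy collapses to zero at a sharp threshold, $k\sim\log_{1/p}n$.

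*Key words:* Low-rank; matrix completion; semidefinite relaxation; sums of squares

## 1. Introduction

A matrix $X$ has rank at most $k$ if and only if $X=YX$ for an orthogonal projection matrix $Y$ of trace $k$. This observation (Bertsimas et al. 2022) turns rank constraints into quadratic equations. Cory-Wright and Pauphilet (2025) linearize these equations to obtain a Shor relaxation, which they strengthen with symmetry equalities and triangle inequalities. A main attraction of their approach is that it applies to matrix completion without the Frobenius penalty that the matrix perspective relaxation needs (Bertsimas et al. 2023).

In binary optimization, a Shor relaxation starts a hierarchy that eventually reaches the optimal value. One might expect the same of projection matrices. In this paper, we show that this expectation is false, and we determine the value that the hierarchy reaches instead (Theorem 1 in Section 2.2). We first define the hierarchy and review related work.

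### 1.1. Matrix Completion and the Lasserre Hierarchy

Fix $1\le k<n$. We observe the $j$th column of an $n\times m$ matrix $A$ on a set of rows $\Omega_j$, and set the other entries of $A$ to zero. Let $P_j$ be the coordinate projection onto $\Omega_j$. For $\gamma\in(0,\infty]$, define

$$f_\gamma(X)=\sum_{j\in[m]}\|P_jx_j-a_j\|^2+\frac1\gamma\|X\|_F^2 .$$

With $\mathcal G=\{Y=Y^\top\in\mathbb R^{n\times n}:Y^2=Y,\ \operatorname{tr}Y=k\}$ and $\mathcal V=\{(X,Y):Y\in\mathcal G,\ YX=X\}$, matrix completion is the problem

$$\mathrm{OPT}(\gamma)=\inf_{(X,Y)\in\mathcal V}f_\gamma(X).\tag{1}$$

Let $\Sigma_t$ be the cone of functions on $\mathcal V$ of the form $\|s(X,Y)\|^2$, where $s$ is a vector of polynomials of degree at most $t$. Level $t\ge1$ of the hierarchy of Lasserre (2001) is the semidefinite problem

$$v_t(\gamma)=\sup\{c:\ f_\gamma-c\in\Sigma_t\}.\tag{2}$$

Clearly, $0\le v_t(\gamma)\le v_{t+1}(\gamma)\le\mathrm{OPT}(\gamma)$. We omit $\gamma$ when $\gamma=\infty$, and write $v^\star=\lim_t v_t$.

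A *pseudo-expectation* of level $t$ is a linear functional $L$ on the polynomial functions of degree at most $2t$ on $\mathcal V$, with $L(1)=1$ and $L\ge0$ on $\Sigma_t$. We use two standard observations.

**Lemma 1.** *Let $F$ be a polynomial of degree at most $2t$.*

*(a) We have $\sup\{c:F-c\in\Sigma_t\}=\inf_LL(F)$, where $L$ ranges over pseudo-expectations of level $t$.*

*(b) If $F$ has degree at most two in $X$, and $F=\|s\|^2$ on $\mathcal V$ with $\deg s\le t$, then $s=s_0(Y)+\sum_jQ_j(Y)x_j$ on $\mathcal V$, with $\deg s_0\le t$ and $\deg Q_j\le t-1$.*

*Proof of Lemma 1* (a) Let the vector $b$ list a basis of the functions of degree at most $t$ on $\mathcal V$. The map $M\mapsto b^\top Mb$ vanishes at no nonzero $M\succeq0$, so the image $\Sigma_t$ of the semidefinite cone is closed. If $F-c\notin\Sigma_t$, some $L$ is therefore nonnegative on $\Sigma_t$ and negative at $F-c$. Adding a small multiple of a point evaluation and rescaling gives $L(1)=1$ and $L(F)<c$. The other inequality is immediate.

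(b) For $(X,Y)\in\mathcal V$, the squared norm of $\tau\mapsto s(\tau X,Y)$ has degree at most two, so this map is affine. □

The moments of a level-1 pseudo-expectation satisfy the Shor relaxation and the symmetry equalities of Cory-Wright and Pauphilet (2025, Equations 12 and 15). At level 3 they also satisfy the triangle inequalities displayed there, because $Y_{ii}$ and $1-Y_{ii}$ belong to $\Sigma_1$. Hence, our upper bounds on $v^\star$ apply to those relaxations.

### 1.2. Sums of Squares for Low-Rank Problems

The usual convergence proof (Putinar 1993, Lasserre 2001) does not apply to (2), because $\mathcal V$ is unbounded. Nor can one simply bound $X$: when $\gamma=\infty$, the infimum in (1) may be unattained (Gillis and Glineur 2011). We are not aware of any earlier study of $v^\star$. The closest works are the following.

*Stronger Relaxations:* Cory-Wright and Pauphilet (2026) strengthen their relaxation with projection cuts, which we treat in Section 4.2. Cosse and Demanet (2021) solve rank-one completion at the second level of a hierarchy built on a different formulation.

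*Degree Bounds:* Kunisky and Yu (2026) prove that refuting $UV^\top=A$, for a fully observed $A$ of rank above $k$ and factors with $k$ columns, takes degree exactly $2k+2$. They also study how norm bounds on the factors affect this degree. Their obstruction disappears at a finite degree, while ours persists at every degree on one fixed instance.

*Positivity Certificates:* Positive definite polynomial matrices on $\mathcal G$ are sums of squares (Scherer and Hol 2006). For merely semidefinite matrices and polynomials, obstructions are classical (Choi 1975, Scheiderer 2000). We borrow from Stengle (1996) the idea of proving degree lower bounds through polynomial inequalities, and from Fang and Fawzi (2021) the idea of building certificates by averaging against a squared kernel.

### 1.3. Contributions and Structure

Our main contribution, in Section 2, is an exact formula for $v^\star$ (Theorem 1). In Section 3, we bound $v_t(\gamma)$ from above and below in terms of the single ratio $t/\sqrt\gamma$ (Theorem 2).

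In Section 4, we apply the formula to three families of sampling patterns. We show that the hierarchy converges if each column misses at most one entry, that projection cuts do not in general repair it, and that it has a sharp threshold under random sampling (Theorem 3).

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, and $x_j$ for the $j$th column of $X$. For $S\subseteq[n]$, $\mathbb R^S$ is the space of vectors in $\mathbb R^n$ supported on $S$, and $P_S$ is the projection onto it. Column $j$ *misses* row $i$ if $i\notin\Omega_j$. The letter $I$ denotes a set of $k$ rows, and $\mathbb I$ is an identity matrix. For $U\in\mathbb R^{n\times k}$ of rank $k$, we let $Y(U)=U(U^\top U)^{-1}U^\top$. Finally, $\mathcal R$ is the ring of polynomials in the entries of $U$ and in $1/\det(U^\top U)$.

## 2. The Limit of the Hierarchy Without Regularization

In this section, $\gamma=\infty$. We define a function $\varphi$ on $\mathcal G$ in Section 2.1, state in Section 2.2 that its infimum is $v^\star$, and give the proofs in Sections 2.3–2.5.

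### 2.1. Deficient Columns and a Local Bound

Minimizing over $X$ first gives

$$\mathrm{OPT}=\inf_{Y\in\mathcal G}\sum_{j\in[m]}r_j(Y),\qquad r_j(Y)=\operatorname{dist}\big(a_j,\operatorname{range}(P_jY)\big)^2 .$$

The function $r_j$ can be discontinuous where $P_jY$ loses rank (Dai et al. 2012). We measure this loss by the *deficiency*

$$d_S(Y)=k-\operatorname{rank}(P_SY),$$

and write $d_j=d_{\Omega_j}$. Let $J_0(Y)$ and $J_1(Y)$ be the sets of columns of deficiency zero and one. Two columns $j<l$ in $J_1(Y)$ are *linked* if $d_{\Omega_j\cap\Omega_l}(Y)=1$.

Let $\mathcal K_S(Y)$ be the space of skew-symmetric matrices $K$ with $K=P_SKP_S$ and $YK=0$. We define

$$\rho(Y)=\sup_{K_{jl}\in\mathcal K_{\Omega_j\cap\Omega_l}(Y)}\ \inf_{z_j\in\mathbb R^{\Omega_j}}\ \sum_{j\in J_1(Y)}\|z_j-a_j\|^2+\sum_{j<l\text{ linked}}z_j^\top K_{jl}z_l,\tag{3}$$

$$\varphi(Y)=\sum_{j\in J_0(Y)}r_j(Y)+\rho(Y).$$

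Problem (3) is a semidefinite problem. It is the Lagrangian bound for a least-squares problem in which certain $2\times2$ minors must vanish. Taking $K_{jl}=0$ in (3) gives a lower bound, and taking $z_j\in\operatorname{range}(P_jY)$ gives an upper bound:

$$\sum_{j:\,d_j(Y)=0}r_j(Y)\ \le\ \varphi(Y)\ \le\sum_{j:\,d_j(Y)\le1}r_j(Y).\tag{4}$$

### 2.2. Limit Analysis

**Theorem 1.** *For every rank $k$, sampling pattern, and data matrix $A$,*

$$v^\star=\inf_{Y\in\mathcal G}\varphi(Y).$$

In words, the hierarchy charges columns of deficiency zero their full residual, charges columns of deficiency one a Shor bound, and ignores all other columns.

**Corollary 1.** *For every set $I$ of $k$ rows,*

$$v^\star\le\beta(I):=\sum_{j:\,|I\setminus\Omega_j|\le1}\|(\mathbb I-P_I)a_j\|^2 .$$

*In particular, if each column misses at least two rows of $I$, then $v_t=0$ for all $t$ and all $A$.*

*Proof of Corollary 1* Apply (4) at $Y=P_I$, where $d_j=|I\setminus\Omega_j|$ and $r_j=\|(\mathbb I-P_I)a_j\|^2$. □

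By contrast, a dimension count shows that $\mathrm{OPT}>0$ for almost every $A$ whenever $k\le m$ and more than $k(n+m-k)$ entries are observed.

**Example 1.** Let $k=2$, and let $*$ mark the missing entries of

$$A=\begin{pmatrix}*&0&*\\0&*&*\\1&0&0\\0&1&0\\0&0&1\end{pmatrix}.$$

The identity block gives $\mathrm{OPT}=1$. At $Y=P_{\{1,2\}}$, the deficiencies are $1,1,2$, and the first two columns are not linked. Thus $\varphi(Y)=0$, and every level of the hierarchy returns zero.

*Intuition for the Proof of Theorem 1:* Suppose that $k=2$ and that each column misses both rows of $I$. These rows can hold entries of order $1/\epsilon$ at no cost. Tilting $Y=P_I$ by an angle of order $\epsilon$ then produces an arbitrary rank-two matrix in the other rows. A fixed polynomial in $Y$ cannot detect this tilt as $\epsilon\to0$, so the rank constraint must be detected through $X$. However, by Lemma 1, a certificate is quadratic in $X$ and compares only two columns at a time. Any two columns of a rank-two matrix are unconstrained.

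The theorem follows from two propositions.

**Proposition 1.** *If $c(Y)$ is a polynomial and $f-c(Y)\in\Sigma_t$, then $c(Y)\le\varphi(Y)$ for all $Y\in\mathcal G$.*

**Proposition 2.** *If $c$ is a constant with $c<\varphi(Y)$ for all $Y\in\mathcal G$, then $f-c\in\Sigma_t$ for some $t$.*

*Proof of Theorem 1* Proposition 1 with constant $c$ gives $v^\star\le\inf\varphi$, and Proposition 2 gives the converse. □

### 2.3. Proof of Proposition 1

We need two algebraic lemmas, whose proofs we postpone to Section 2.5. The first removes the unobserved entries from a certificate. The second describes the quadratic relations among observed entries that survive at a deficient point.

**Lemma 2.** *Let $q\in\mathcal R^k$ satisfy $q(U)^\top v=0$ whenever $\operatorname{rank}U=k$ and $P_SUv=0$. Then $q=U^\top\lambda$ for some $\lambda\in\mathcal R^n$ supported on $S$.*

**Lemma 3.** *Let $Y_0=Y(U_0)$ satisfy $d_S(Y_0)\ge1$ and $d_T(Y_0)\ge1$.*

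*(a) If $K\in\mathcal R^{n\times n}$ satisfies $K=P_SKP_T$ and $U^\top KU=0$, then $K(U_0)\in\mathcal K_{S\cap T}(Y_0)$. Moreover, $K(U_0)=0$ unless $d_{S\cap T}(Y_0)=1$.*

*(b) If $\lambda\in\mathcal R^n$ is supported on $S$ and $U^\top\lambda=0$, then $\lambda(U_0)=0$.*

*Proof of Proposition 1* By Lemma 1, $f-c=\|s_0+\sum_jQ_jx_j\|^2$ on $\mathcal V$. Substitute $Y=Y(U)$ and $x_j=Uv_j$. The terms of degree two in $v_j$ give $\|Q_jUv_j\|=\|P_jUv_j\|$. Applying Lemma 2 to each row of $Q_jU$, we obtain $Q_jU=\Lambda_jP_jU$ for a matrix $\Lambda_j$ over $\mathcal R$.

For free variables $z_j\in\mathbb R^{\Omega_j}$, define $E$ by

$$\Big\|s_0+\sum_j\Lambda_jz_j\Big\|^2=\sum_j\|z_j-a_j\|^2-c+E(U,z).\tag{5}$$

Expand $E=e+\sum_j\lambda_j^\top z_j+\sum_{j\le l}z_j^\top K_{jl}z_l$ over $\mathcal R$, with $\lambda_j=P_j\lambda_j$, $K_{jl}=P_jK_{jl}P_l$, and $K_{jj}$ symmetric. By construction, $E$ vanishes when $z_j=P_jUv_j$ for all $j$. Separating degrees in the $v_j$ gives

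$$e=0,\qquad U^\top\lambda_j=0,\qquad U^\top K_{jl}U=0.\tag{6}$$

Now fix $Y_0=Y(U_0)$ and evaluate (5) at $U_0$. For $j\in J_0$, set $z_j=P_jU_0v_j$, where $v_j$ attains $r_j(Y_0)$. By (6), all terms of $E$ that involve only columns of $J_0$ vanish.

Next, let $j\in J_0$ and $l\notin J_0$, say with $j<l$. The vector $\lambda=K_{jl}^\top Uv_j$ is supported on $\Omega_l$ and satisfies $U^\top\lambda=0$. By Lemma 3(b), it vanishes at $U_0$, so the term coupling $j$ and $l$ vanishes. The case $l<j$ is symmetric.

It remains to consider $j,l\notin J_0$. Lemma 3(b) gives $\lambda_j(U_0)=0$. By Lemma 3(a), the symmetric matrix $K_{jj}(U_0)$ is also skew-symmetric, hence zero. For $j<l$, we have $1\le d_j,d_l\le d_{\Omega_j\cap\Omega_l}$. So $K_{jl}(U_0)$ is zero unless $j$ and $l$ are linked, in which case it is admissible in (3).

Finally, set $z_j=a_j$ whenever $d_j\ge2$. Since (5) is nonnegative,

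$$c(Y_0)\le\sum_{j\in J_0}r_j(Y_0)+\sum_{j\in J_1}\|z_j-a_j\|^2+\sum_{j<l\text{ linked}}z_j^\top K_{jl}(U_0)z_l$$

for all $(z_j)_{j\in J_1}$. Therefore $c(Y_0)\le\varphi(Y_0)$. □

### 2.4. Proof of Proposition 2

We use the following case of the matrix Positivstellensatz of Scherer and Hol (2006): a symmetric polynomial matrix $M(Y)$ that is positive definite on $\mathcal G$ equals $R(Y)^\top R(Y)$ on $\mathcal G$ for some polynomial matrix $R$. Their Archimedean hypothesis holds because $\|Y\|_F^2-k$ is a linear combination of the equations of $\mathcal G$.

*Proof of Proposition 2* Let $\zeta$ list the constant $1$ and the coordinates of $z_j\in\mathbb R^{\Omega_j}$, $j\in[m]$. Say that a symmetric polynomial matrix $M(Y)$ *represents* $f-c$ if $\zeta^\top M(Y)\zeta=f(X)-c$ whenever $(X,Y)\in\mathcal V$ and $z_j=P_jx_j$. We first construct, for each $Y_0\in\mathcal G$, a representation that is positive definite at $Y_0$.

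For $S\subseteq[n]$, choose $W$ such that the columns of $P_SY_0W$ form a basis of $\operatorname{range}(P_SY_0)$. Put $B=P_SYW$ and $B_0=P_SY_0W$, and define the polynomial matrix

$$\Pi_S(Y)=\frac{\det(B^\top B)\,P_S-B\operatorname{adj}(B^\top B)B^\top}{\det(B_0^\top B_0)},$$

with $\Pi_S=P_S$ if the basis is empty. If $B$ has dependent columns, then $\Pi_S(Y)=0$. Otherwise, $\Pi_S(Y)$ is a multiple of the projection onto the orthogonal complement of $\operatorname{range}B$ in $\mathbb R^S$, and the multiple is one at $Y_0$. Since $\operatorname{range}B\subseteq\operatorname{range}(P_SY)$, we have

$$\operatorname{rank}(\Pi_S(Y)Y)\le d_S(Y_0)\quad\text{for all }Y\in\mathcal G.\tag{7}$$

Pick $c<c'<\varphi(Y_0)$, and matrices $K_{jl}$ for which the infimum in (3) at $Y_0$ is at least $c'-\sum_{j\in J_0}r_j(Y_0)$. With $J_0$ and the linked pairs taken at $Y_0$, set

$$E(Y,z)=2\sum_{j\in J_0}a_j^\top\Pi_{\Omega_j}(Y)z_j+\sum_{j<l\text{ linked}}z_j^\top\Pi_{\Omega_j\cap\Omega_l}(Y)\,K_{jl}\,\Pi_{\Omega_j\cap\Omega_l}(Y)z_l .$$

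By (7), $E$ vanishes on $\mathcal V$. Indeed, in the first sum $\Pi_{\Omega_j}z_j=0$, and each term of the second sum is a skew-symmetric form evaluated at two parallel vectors.

For $j\in J_0$, the vector $\lambda=\Pi_{\Omega_j}(Y_0)a_j$ satisfies $\lambda^\top a_j=\|\lambda\|^2=r_j(Y_0)$, so

$$\|z_j-a_j\|^2+2\lambda^\top z_j=\|z_j-a_j+\lambda\|^2+r_j(Y_0).$$

Writing $F(z)=\sum_j\|z_j-a_j\|^2$, we conclude that $F(z)+E(Y_0,z)\ge c'$ for all $z$. Choose $\eta\in(0,1)$ with $(1-\eta)c'>c$. The coefficient matrix of $F+(1-\eta)E-c$ represents $f-c$. At $Y_0$, this quadratic is at least $\eta F+(1-\eta)c'-c$, so its coefficient matrix is positive definite.

By compactness, finitely many such representations $M_\alpha$ are positive definite on open sets that cover $\mathcal G$. For a continuous partition of unity $(\chi_\alpha)$ subordinate to this cover, $\sum_\alpha\chi_\alpha M_\alpha\succ0$ on $\mathcal G$. This remains true if we replace the $\chi_\alpha$ by close enough polynomial approximations that still sum to one. The resulting polynomial matrix represents $f-c$ and equals $R^\top R$ on $\mathcal G$. Hence $f-c=\|R(Y)\zeta\|^2$ on $\mathcal V$. □

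### 2.5. Proofs of Lemmas 2 and 3

We rely on two classical facts about matrices of indeterminates.

- **(F1)** The entries of the product of a generic matrix and a generic vector generate a radical ideal (De Concini and Strickland 1981).
- **(F2)** The polynomials that vanish on all real matrices of rank at most $k$ form the ideal generated by the $(k+1)$-minors. These minors are a Gröbner basis for a term order under which the leading term of each minor is its antidiagonal (Narasimhan 1986, Sturmfels 1990).

Kunisky and Yu (2026) use an ideal-membership step similar to Lemma 2. The elimination step in the proof of Lemma 3 is the standard one for ladder determinantal ideals (Narasimhan 1986).

*Proof of Lemma 2* If $S=[n]$, take $\lambda=U(U^\top U)^{-1}q$. Otherwise, clear denominators, so that $F(U,v)=q(U)^\top v$ is a polynomial. For real $v\ne0$, the linear space $\{U:P_SUv=0\}$ contains a matrix of rank $k$, namely one with $Uv=e_i$ for some $i\notin S$. Matrices of rank $k$ are then dense in this space, so $F(\cdot,v)$ vanishes on it. Consequently,

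$$F\big(U-P_SUvw^\top/(w^\top v),\,v\big)=0$$

as a rational function of $(U,v,w)$. Since also $F(U,0)=0$, the polynomial $F$ vanishes at all complex solutions of $P_SUv=0$. By the Nullstellensatz and (F1), $F=\sum_{i\in S}\lambda_i(U,v)(Uv)_i$. Taking the part of degree one in $v$ proves the claim. □

*Proof of Lemma 3* (a) Clear denominators, and expand $K$ in the entries of $U$ outside the rows $S\cup T$. Each coefficient satisfies the same hypotheses, and the conclusions are linear in $K$. We may thus assume that $K$ is a polynomial in the submatrix $\tilde U$ with rows $S\cup T$.

Order these rows as $S\setminus T$, $S\cap T$, $T\setminus S$, and consider the generic matrix $[\,x\mid\tilde U\mid x'\,]$. The polynomial $F=x^\top Kx'$ vanishes on all matrices $[\,\tilde Uv\mid\tilde U\mid\tilde Uv'\,]$, which are dense among the matrices of rank at most $k$. So $F$ lies in the ideal of (F2).

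Call the variables $x_i$ with $i\notin S$, and $x'_i$ with $i\notin T$, *forbidden*. None occurs in $F$. If $F\ne0$, its leading monomial is divisible by the antidiagonal of a $(k+1)$-minor. If this minor uses the column $x$, then its last row lies in $S$, and hence all its rows do. Likewise, if it uses $x'$, then all its rows lie in $T$. The minor therefore contains no forbidden variable, and we can cancel the leading term of $F$ without introducing one. Repeating this step expresses $F$ through minors without forbidden variables.

Keep the part of this expression that is bilinear in $(x,x')$, and set $U=U_0$. Minors that omit $x'$ vanish because $\operatorname{rank}(P_SU_0)<k$. Minors that omit $x$ vanish because $\operatorname{rank}(P_TU_0)<k$. So $x^\top K(U_0)x'$ is a real linear combination of determinants $\det[\,x\mid U'\mid x'\,]$ on $k+1$ rows of $S\cap T$, where $U'$ consists of $k-1$ columns of $U_0$.

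Each such determinant is skew-symmetric in $(x,x')$. If it is not identically zero, then $U'$ has rank $k-1$ on these rows. In that case $d_{S\cap T}(Y_0)=1$, and $U'$ spans the columns of $U_0$ on these rows, so the determinant vanishes for $x\in\operatorname{range}Y_0$. This proves (a).

(b) Apply (a) with $T=S$ and $K=\lambda\lambda^\top$. The matrix $K(U_0)$ is both symmetric and skew-symmetric. □

## 3. The Level Required Under Frobenius Regularization

In this section, we show that any finite $\gamma$ restores convergence, and we determine how the required level grows with $\gamma$.

**Theorem 2.** *For all $\gamma<\infty$, all $t\ge1$, and every set $I$ of $k$ rows,*

$$\Big(1-\frac{6kn\sqrt\gamma}{t}\Big)\mathrm{OPT}(\gamma)\ \le\ v_t(\gamma)\ \le\ \beta(I)+\frac{24\,m\,t}{\sqrt\gamma}\,\|A\|_F^2 .$$

Suppose that $\beta(I)=0<\mathrm{OPT}$. Since $\mathrm{OPT}(\gamma)\ge\mathrm{OPT}$, the first level $t$ with $v_t(\gamma)\ge\mathrm{OPT}(\gamma)/2$ satisfies

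$$\frac{\mathrm{OPT}}{48\,m\|A\|_F^2}\sqrt\gamma\ \le\ t\ \le\ \lceil12kn\sqrt\gamma\,\rceil .$$

On a fixed instance of this kind, the level is thus $\Theta(\sqrt\gamma)$. We make no claim that the dependence on $n$, $m$, and $k$ is optimal. Throughout the proofs, $\mu=1/\gamma$.

### 3.1. Proof of the Upper Bound

The proof makes the intuition of Section 2.2 quantitative. It uses the following forms of Bernstein's inequality (proof in Section EC.1).

**Lemma 4.** *Let $\alpha(\theta)$ be a real vector-valued trigonometric polynomial of degree at most $N$, where $N\ge1$. Then $\|\alpha'(0)\|\le N\max_\theta\|\alpha(\theta)\|$. If $\|\alpha(\theta)\|^2\le\sin^2\theta+\mu$ for all $\theta$, then $\|\alpha'(0)\|\le1+2N\sqrt\mu$.*

*Proof of the upper bound in Theorem 2* The case $A=0$ is trivial, so scale to $\|A\|_F=1$. Put $N=2t$ and $\eta=N\sqrt\mu$. We must show that $v_t(\gamma)\le\beta(I)+12m\eta$. Since $v_t(\gamma)\le f_\gamma(0)=1$, we may assume $\eta\le1/9$.

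Let $f_\gamma-c=\|s\|^2$ with $c\ge0$ and $s$ as in Lemma 1(b). Comparing coefficients in $X$ gives, for $(X,Y)\in\mathcal V$ and $x,x'\in\operatorname{range}Y$,

$$\langle Q_jx,Q_lx'\rangle=\delta_{jl}\langle P_jx+\mu x,x'\rangle,\qquad\langle s(X,Y),Q_jx\rangle=\langle P_jx_j-a_j+\mu x_j,x\rangle.\tag{8}$$

Write $a_j=P_Ia_j+\ell_jw_j$, where $\ell_j\ge0$ and $w_j$ is a unit vector orthogonal to $\mathbb R^I$. Let $H_j=\mathbb R^{I\setminus\Omega_j}$ and $J=\{j:\dim H_j\ge2\}$, so that $\beta(I)=\sum_{j\notin J}\ell_j^2$.

For an orthogonal matrix $R$, let $Q_j[R]=Q_j(RP_IR^\top)R$. Let $R_\theta^{u,w}=\exp\big(\theta(wu^\top-uw^\top)\big)$. For orthonormal $u,w$, this is a plane rotation, and $Q_j[R_\theta^{u,w}]$ is a trigonometric polynomial of degree at most $N$. For $j\in J$, define the bilinear map

$$D_j(u,v)=\frac{d}{d\theta}\Big|_{\theta=0}Q_j[R_\theta^{u,w_j}]\,v,\qquad u,v\in H_j .$$

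Fix a unit vector $u_j\in H_j$, and put $h_j=D_j(u_j,u_j)$. By (8), $\|Q_j[R_\theta^{u_j,w_j}]u_j\|^2\le\sin^2\theta+\mu$. Lemma 4 gives $\|h_j\|\le1+2\eta$, so $\|h_j\|^2\le1+5\eta$.

*Step 1: $h_j$ barely depends on $u_j$.* If $u,v\in H_j$ are orthonormal, then $R_\theta^{u,w_j}$ fixes $v$. By (8), $Q_j[R_\theta^{u,w_j}]v$ has constant norm $\sqrt\mu$, so $\|D_j(u,v)\|\le\eta$. For arbitrary unit vectors $u,v\in H_j$, the vectors $u\pm v$ are orthogonal, the product of their norms is at most two, and

$$2D_j(u,u)-2D_j(v,v)=D_j(u-v,u+v)+D_j(u+v,u-v).$$

Hence $\|D_j(v,v)-h_j\|\le2\eta$ for every unit $v\in H_j$.

*Step 2: the $h_j$ are nearly orthogonal.* Let $j\ne l$ lie in $J$. Since $\dim H_l\ge2$, there is a unit vector $v\in H_l$ orthogonal to $u_j$. Set

$$R=R_\theta^{u_j,w_j}R_\psi^{v,w_l},\qquad\alpha=Q_j[R]u_j,\qquad\omega=Q_l[R]v .$$

We have $Ru_j=\cos\theta\,u_j+\sin\theta\,w_j$ and $Rv=\cos\psi\,v+\sin\psi\,R_\theta^{u_j,w_j}w_l$. So (8) gives

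$$\|\alpha\|^2\le\sin^2\theta+\mu,\qquad\|\omega\|^2\le\sin^2\psi+\mu,\qquad\langle\alpha,\omega\rangle=0 .$$

By Lemma 4, $\|\alpha_\theta(0,\psi)\|\le1+2\eta$ for all $\psi$, where subscripts denote derivatives. At the origin, we thus have $\|\alpha\|\le\sqrt\mu$, $\|\alpha_\psi\|\le\eta$, and $\|\alpha_{\theta\psi}\|\le N(1+2\eta)$. The same bounds hold for $\omega$, with $\theta$ and $\psi$ exchanged. Applying $\partial_\theta\partial_\psi$ to $\langle\alpha,\omega\rangle=0$ at the origin yields

$$|\langle h_j,D_l(v,v)\rangle|=|\langle\alpha_\theta,\omega_\psi\rangle|\le\eta^2+2\eta(1+2\eta).$$

With Step 1, we obtain $|\langle h_j,h_l\rangle|\le\eta^2+4\eta(1+2\eta)\le5\eta$.

*Step 3: the $h_j$ cancel the residuals.* Let $\sigma_0=s(P_IA,P_I)$, so that $\|\sigma_0\|^2\le\sum_j\ell_j^2+\mu-c$. For $j\in J$, put $R=R_\theta^{u_j,w_j}$ and $\sigma(\theta)=s(RP_IA,RP_IR^\top)$. This trigonometric polynomial has degree at most $N$, and $\|\sigma\|^2\le f_\gamma(RP_IA)\le4+\mu\le9$. Since $R$ fixes $P_Ia_j$, (8) gives

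$$\langle\sigma(\theta),Q_j[R]u_j\rangle=-\ell_j\sin\theta .$$

Differentiating at zero and using Lemma 4 gives $\langle\sigma_0,h_j\rangle\le-\ell_j+3\eta$. Because $\sum_j\ell_j\le\sqrt m$, we conclude that

$$0\le\Big\|\sigma_0+\sum_{j\in J}\ell_jh_j\Big\|^2\le\beta(I)-c+\mu+6\eta\sqrt m+5\eta m\le\beta(I)-c+12m\eta.\qquad\square$$

### 3.2. Proof of the Lower Bound

Let $\nu$ be the orthogonally invariant probability measure on $\mathcal G$, and let $\tau(Y,Y')=1-\langle Y,Y'\rangle/k$. We use the following kernel (proof in Section EC.2).

**Lemma 5.** *There is a univariate polynomial $h$ of degree at most $t-1$ such that, for all $Y\in\mathcal G$,*

$$\int h(\tau)^2\,d\nu(Y')=1\quad\text{and}\quad\delta:=\int\tau\,h(\tau)^2\,d\nu(Y')\le(3kn/t)^2 .$$

*Proof of the lower bound in Theorem 2* By invariance, $\delta>0$ does not depend on $Y$. Put $\xi=\sqrt{\delta\gamma}$. It suffices to prove $v_t(\gamma)\ge c:=(1-2\xi)\mathrm{OPT}(\gamma)$, and we may assume $\xi<1$. For $Y'\in\mathcal G$ and any $X\in\mathbb R^{n\times m}$, define

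$$g_{Y'}(X)=f(X)+(1-\xi)\mu\|X\|_F^2+\xi^{-1}\|(\mathbb I-Y')X\|_F^2 .$$

Young's inequality gives $f(Y'X)\le(1+\xi)f(X)+(1+\xi^{-1})\|(\mathbb I-Y')X\|_F^2$. Hence

$$(1+\xi)g_{Y'}(X)\ge f(Y'X)+(1-\xi)\mu\|Y'X\|_F^2\ge(1-\xi)\mathrm{OPT}(\gamma).$$

Thus $g_{Y'}-c$ is a nonnegative quadratic in $X$, and so a sum of squares of affine functions. Since $\Sigma_t$ is a closed convex cone,

$$\int h(\tau(Y,Y'))^2\,\big(g_{Y'}(X)-c\big)\,d\nu(Y')\in\Sigma_t.\tag{9}$$

The matrix $\int h(\tau)^2(\mathbb I-Y')\,d\nu(Y')$ commutes with every orthogonal matrix that commutes with $Y$. It therefore acts on $\operatorname{range}Y$ as a scalar, and taking the inner product with $Y$ shows that this scalar is $\delta$. On $\mathcal V$, the last term of $g_{Y'}$ thus integrates to $\xi^{-1}\delta\|X\|_F^2=\xi\mu\|X\|_F^2$. So (9) equals $f_\gamma-c$. □

## 4. Examples of Sampling Patterns

We now return to $\gamma=\infty$ and apply the results of Section 2 to three families of patterns.

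### 4.1. One Missing Entry per Column

Our first family includes matrices with an unobserved diagonal.

**Proposition 3.** *If each column misses at most one row, then $v^\star=\mathrm{OPT}$.*

Example 1 shows that the conclusion can fail when just one column misses two rows.

*Proof of Proposition 3* We show that $\varphi(Y)\ge\mathrm{OPT}$ for each $Y$. The set $J_1(Y)$ splits into classes $C_i$, one for each $i$ with $e_i\in\operatorname{range}Y$, where $C_i$ consists of the columns that miss row $i$. Any two columns of a class are linked, and all columns outside the classes lie in $J_0$.

For $j\in C_i$, the residual vector is $b_j=(\mathbb I-Y)a_j\in\mathbb R^{\Omega_j}$. Let $B_i$ have these columns, and let $\sigma_i$ be its spectral norm. If $\sigma_i>0$, take $K_{jl}=2(b_jb_l^\top-b_lb_j^\top)/\sigma_i^2$ within the class. Take all other $K_{jl}$ equal to zero. With $Z=[(\mathbb I-Y)z_j]_{j\in C_i}$, a class with $\sigma_i>0$ contributes to (3) at least

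$$\|Z-B_i\|_F^2+\frac{\langle Z,B_i\rangle^2-\operatorname{tr}\big((B_i^\top Z)^2\big)}{\sigma_i^2}\ \ge\ \|B_i\|_F^2-2\langle Z,B_i\rangle+\frac{\langle Z,B_i\rangle^2}{\sigma_i^2}\ \ge\ \|B_i\|_F^2-\sigma_i^2 .$$

Therefore $\varphi(Y)\ge\sum_{j\in J_0}r_j(Y)+\sum_i(\|B_i\|_F^2-\sigma_i^2)$.

To approach this value with feasible points, let $X_0=YX_0$ attain every $r_j(Y)$. Let $w_iy_i^\top$ be a best rank-one approximation of $B_i$, padded with zero columns outside $C_i$. The matrix

$$X_\epsilon=\Big(\mathbb I+\epsilon\sum_iw_ie_i^\top\Big)\Big(X_0+\epsilon^{-1}\sum_ie_iy_i^\top\Big)$$

has rank at most $k$. As $\epsilon\to0$, its observed entries tend to those of $X_0+\sum_iw_iy_i^\top$, so $f(X_\epsilon)$ tends to the value above. □

### 4.2. Patterns That Defeat Projection Cuts

Given a pseudo-expectation $L$, write $\bar X=L(X)$ and $\bar Y=L(Y)$. For a matrix $C$ with $n$ columns and spectral norm one, the *projection cut* of Cory-Wright and Pauphilet (2026, Theorem 2 and Remark 2) requires a matrix $Z$ with

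$$C\bar YC^\top\preceq Z\preceq\mathbb I,\qquad\operatorname{tr}Z\le k,\qquad\begin{pmatrix}L(X^\top C^\top CX)&(C\bar X)^\top\\C\bar X&Z\end{pmatrix}\succeq0 .$$

These cuts introduce new variables, so Theorem 1 does not cover them. They can exploit fully observed submatrices, such as the identity block of Example 1. However, they do not help on the following patterns.

**Proposition 4.** *Let $r\ge1$. Suppose that each column misses at least $r+1$ rows of $I$, and that no $(k+1)\times(r+1)$ submatrix is fully observed. Then, at every level and for every finite family of projection cuts, the infimum of $L(f)$ over pseudo-expectations that satisfy the cuts is zero.*

*Proof of Proposition 4* Let $g(Y)=\sum_{i\notin I}Y_{ii}\in\Sigma_1$. Both $g$ and $\varphi$ vanish at $P_I$. By Proposition 1 and Lemma 1(a), for every $\epsilon>0$ there is a pseudo-expectation $L_0$ with $L_0(f+g)\le\epsilon$.

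Let $L_1$ average over the points $(0,Y)$ with $Y\sim\nu$. Let $L_2$ average over the points $(\pm Me_ie_j^\top,Y_i)$, where $(i,j)$ ranges over the missing entries and $Y_i\in\mathcal G$ fixes $e_i$. Set $L=(1-2\epsilon)L_0+\epsilon L_1+\epsilon L_2$. Then $\bar X$ and $\bar Y\succ0$ do not depend on $M$, and $L(f+g)=O(\epsilon)$ uniformly in $M$. Take $\epsilon$ small enough that $L(g)\le1/2$. It suffices to show that each cut holds for large $M$.

Fix $C$. Let $S$ index its nonzero columns, and put $N=C\bar X$ and $F=\{j:S\subseteq\Omega_j\}$. We have

$$L(X^\top C^\top CX)\succeq N^\top N+M^2\Delta,$$

where $\Delta\succeq0$ is a fixed diagonal matrix with $\Delta_{jj}>0$ exactly for $j\notin F$. The block inequality therefore holds if $Z\succeq T:=N(N^\top N+M^2\Delta)^\dagger N^\top$. Here $T\preceq\mathbb I$ and $\operatorname{range}T\subseteq\operatorname{range}C$. Diagonalizing $N^\top N$ and $\Delta$ by a common congruence shows that $\operatorname{tr}T\le|F|+o(1)$ as $M\to\infty$.

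If $|S|\le k$, take for $Z$ the projection onto $\operatorname{range}C$. If $F=\emptyset$, take $Z=C\bar YC^\top$, which dominates $T$ for large $M$. Otherwise, the hypotheses give $|F|\le r$ and $|S\cap I|\le k-r-1$. For large $M$, we then have

$$\operatorname{tr}(C\bar YC^\top)+\operatorname{tr}T\le|S\cap I|+L(g)+r+o(1)\le k .$$

It remains to note that any $0\preceq Z_1,Z_2\preceq\mathbb I$ have a common upper bound $Z\preceq\mathbb I$ with $\operatorname{tr}Z\le\operatorname{tr}Z_1+\operatorname{tr}Z_2$. By compactness, it suffices to treat $Z_i\prec\mathbb I$. Write $Z_i=G_i(\mathbb I+G_i)^{-1}$ with $G_i\succeq0$, and take $Z=G(\mathbb I+G)^{-1}$ with $G=G_1+G_2$. Both properties follow from $(\mathbb I+G)^{-1}\preceq(\mathbb I+G_i)^{-1}$. □

### 4.3. Random Sampling

Let $m=n$, and let each entry be observed independently with a fixed probability $p\in(0,1)$. We use $A$ for both a full data matrix and its observed part.

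**Theorem 3.** *Fix $\eta\in(0,1)$. Each of the following holds with probability tending to one as $n\to\infty$.*

*(a) If $k\ge(1+\eta)\log_{1/p}n$, then $v^\star=0$ for every $A$. If $k\ge C_p\log n$ for a suitable constant $C_p$, every level still returns zero after adding any finite family of projection cuts.*

*(b) If $k\le(1-\eta)\log_{1/p}n$, then every rank-$k$ matrix $X^\star$ with no vanishing $k\times k$ minor has a neighborhood in which all data matrices $A$ satisfy $v^\star=\mathrm{OPT}$.*

*(c) Fix $k$ and $\epsilon>0$. Let $A=BC+\epsilon Z$, where $B\in\mathbb R^{n\times k}$, $C\in\mathbb R^{k\times n}$, and $Z$ have independent standard normal entries, independent of the pattern. Then*

$$\tfrac13\,p^k\ \le\ \frac{v^\star}{\mathrm{OPT}}\ \le\ 3k\Big(1+\frac k{\epsilon^2}\Big)p^{k-1}.$$

The neighborhood in (b) is not quantified. Part (c) treats a fixed noise level, in the data model of the experiments of Cory-Wright and Pauphilet (2025). In that model, the fraction of the optimal value that the entire hierarchy certifies decays exponentially in $k$, at rate exactly $p$.

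*Proof of Theorem 3* (a) Let $k_0=\lceil(1+\eta)\log_{1/p}n\rceil\le k$. The probability that some column misses at most one of the first $k_0$ rows is at most $nk_0p^{k_0-1}\to0$. So Corollary 1 applies with $I=[k]$.

For the second claim, take $r=\lfloor(1-p)k/2\rfloor$. The two hypotheses of Proposition 4 fail with probabilities at most $ne^{-(1-p)k/8}$ and $(n^2p^{r+1})^{k+1}$. Both tend to zero when $C_p$ is large.

(b) A given set of $k+1$ rows is fully observed in $np^{k+1}\ge pn^\eta$ columns on average, and there are $e^{O(\log^2n)}$ such sets. By Chernoff's bound, we may assume that each of them is fully observed in at least $k$ columns, and that $|\Omega_j|\ge k$ for all $j$.

Let $\varphi_0(Y,A)$ be the left-hand side of (4). It is jointly lower semicontinuous, because each $r_j$ is nonnegative and is continuous on the open set $\{d_j=0\}$. Let $Y^\star$ project onto $\operatorname{range}X^\star$. We claim that $\varphi_0(Y,X^\star)=0$ implies $Y=Y^\star$.

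Choose $I$ with $d_I(Y)=0$. For each $i\notin I$, there are $k$ columns observed on $I\cup\{i\}$. They lie in $J_0(Y)$ and span $\operatorname{range}X^\star$. Hence each $x\in\operatorname{range}X^\star$ agrees on $I\cup\{i\}$ with a vector of $\operatorname{range}Y$. This vector is determined by its entries in $I$, so it does not depend on $i$ and equals $x$. This proves the claim.

All deficiencies $d_j$ vanish on an open neighborhood $\mathcal O$ of $Y^\star$, so $\varphi=\sum_jr_j\ge\mathrm{OPT}$ on $\mathcal O$. On the compact set $\mathcal G\setminus\mathcal O$, the function $\varphi_0(\cdot,A)$ stays above a positive constant for all $A$ near $X^\star$. Meanwhile, $\mathrm{OPT}\to0$ as $A\to X^\star$. Thus $\varphi\ge\mathrm{OPT}$ on all of $\mathcal G$ for $A$ near $X^\star$.

(c) Let $\Omega$ be the set of observed entries, and let $\Omega^I$ consist of those in columns $j$ with $I\subseteq\Omega_j$. With high probability, $|\Omega|\sim pn^2$, and $|\Omega^I|\sim p^{k+1}n^2$ uniformly in $I$.

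We bound residuals by counting sign patterns, as Srebro et al. (2004) do. If $\operatorname{rank}X\le k$, let $S_{ij}=1$ when $(X-BC)_{ij}\ge0$, and $S_{ij}=-1$ otherwise. Then

$$(X_{ij}-A_{ij})^2\ge\epsilon^2Z_{ij}^2\,\mathbf 1\{S_{ij}Z_{ij}<0\}.$$

Adding a small positive constant to $X-BC$ shows that $S$ is the strict sign pattern of a matrix of rank at most $2k+1$. By Warren (1968), $N$ polynomials of degree at most $d$ in $q\le N$ variables have at most $(4edN/q)^q$ strict sign patterns. So there are $e^{O(n\log n)}$ possibilities for $S$.

For fixed $S$, the right-hand sides above are independent and identically distributed with mean $\epsilon^2/2$. By Chernoff's bound, a sum of $\Theta(n^2)$ of them falls below its mean by a given constant fraction with probability at most $e^{-cn^2}$, for some $c>0$. A union bound over $S$ and $I$ now gives, with high probability,

$$\inf_{\operatorname{rank}X\le k}\sum_{(i,j)\in E}(X_{ij}-A_{ij})^2\ge\big(\tfrac12-o(1)\big)\epsilon^2|E|\quad\text{for }E=\Omega\text{ and all }E=\Omega^I.\tag{10}$$

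Together with the feasible point $X=BC$, this yields

$$\big(\tfrac12-o(1)\big)\epsilon^2pn^2\le\mathrm{OPT}\le(1+o(1))\epsilon^2pn^2 .$$

Every $Y$ has a set $I$ with $d_I(Y)=0$, and the columns observed on $I$ lie in $J_0(Y)$. By Theorem 1, (4), and (10), $v^\star\ge(\frac12-o(1))\epsilon^2p^{k+1}n^2$.

Conversely, $\beta([k])$ has mean at most $kp^{k-1}\cdot p(k+\epsilon^2)n^2$. Its variance is $O(n^3)$, because its terms are independent when they share neither a row nor a column. Corollary 1 and Chebyshev's inequality give $v^\star\le(1+o(1))kp^k(k+\epsilon^2)n^2$. Dividing by the bounds on $\mathrm{OPT}$ completes the proof. □

## 5. Conclusion

We have determined what semidefinite lifting of the constraint $X=YX$ can certify for unregularized matrix completion. In the limit, the hierarchy minimizes an explicit function of the column space that ignores every column of deficiency two or more. This function can vanish while the optimal value is positive, and under random sampling it does so as soon as the rank passes $\log_{1/p}n$. Frobenius regularization removes the obstruction at a cost of order $\sqrt\gamma$ levels.

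These results concern formulation (1) and are not hardness results. Adding norm bounds on $X$, or lifting further projection matrices to higher levels, defines other hierarchies, which Theorem 1 does not describe.

## Supplementary Material

### EC.1. Proof of Lemma 4

By pairing $\alpha$ with a unit vector, we may assume that it is scalar. The first claim is then Bernstein's inequality.

For the second, we use Bernstein's comparison theorem (Rahman and Schmeisser 2002, Chapter 14). It states that if $\deg P\le\deg Q$, all zeros of $Q$ lie in the closed unit disk, and $|P|\le|Q|$ on the unit circle, then $|P'|\le|Q'|$ on the unit circle. Take

$$P(e^{i\theta})=e^{iN\theta}\alpha(\theta),\qquad Q(z)=z^{2N-2}(az^2-b),\qquad a,b=\tfrac12\big(\sqrt{1+\mu}\pm\sqrt\mu\big).$$

Then $|Q(e^{i\theta})|^2=\sin^2\theta+\mu$, and the zeros of $Q$ lie in the closed unit disk. Hence

$$|\alpha'(0)|\le|N\alpha(0)-i\alpha'(0)|=|P'(1)|\le|Q'(1)|=2N\sqrt\mu+2b\le2N\sqrt\mu+1.\qquad\square$$

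### EC.2. Proof of Lemma 5

Fix $Y$; by invariance, the integrals do not depend on it. Let $D=k(n-k)$, $q=\lfloor(t-1)/(D+1)\rfloor$, and $M=2q+1$. Then $M\ge t/(D+1)\ge t/(kn)$. Put $u=M\sqrt\tau$.

If $\theta_1,\dots,\theta_k$ are the principal angles between the ranges of $Y$ and $Y'$, then $k\tau=\sum_i\sin^2\theta_i$. The geodesic distance $d=(\sum_i\theta_i^2)^{1/2}$ thus satisfies $2d/\pi\le\sqrt{k\tau}\le d$. The manifold $\mathcal G$ has dimension $D$ and nonnegative curvature. By the Bishop–Gromov inequality (Petersen 2016, Chapter 7), multiplying the radius of a ball by $\lambda\ge1$ multiplies its volume by at most $\lambda^D$. Hence

$$\nu(u\le\lambda)\le(\pi\lambda/2)^D\,\nu_1\quad\text{for }\lambda\ge1,\qquad\text{where }\nu_1=\nu(u\le1).$$

Writing $\tau=\sin^2\psi$, define

$$g(\tau)=\frac{\sin M\psi}{M\sin\psi}=\frac1M\sum_{l=-q}^q\cos2l\psi .$$

This is a polynomial of degree $q$ in $\tau$. It satisfies $|g|\le1/u$. Since $\cos2l\psi\ge1-2l^2\tau$, it also satisfies $g\ge1-u^2/6$. Therefore $\int g^{2D+2}d\nu\ge(5/6)^{2D+2}\nu_1$, while

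$$\int_{u>5/2}u^2g^{2D+2}\,d\nu\le\int_{5/2}^\infty2D\lambda^{-2D-1}\,\nu(u\le\lambda)\,d\lambda\le2(\pi/5)^D\nu_1 .$$

Let $h$ be $g^{D+1}$, normalized so that $\int h^2d\nu=1$. Its degree is $q(D+1)\le t-1$, and

$$M^2\delta=\int u^2h^2\,d\nu\le\frac{25}4+\frac{72}{25}\Big(\frac{36\pi}{125}\Big)^D<9 .$$

Thus $\delta\le(3kn/t)^2$. □
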